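# NO PRESCRIBED STEP SIZES MAKE THE EXTRAGRADIENT METHOD CONVERGE FOR ALL UNIFORMLY CONTINUOUS MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *With dynamic step size adjustment, the subgradient extragradient method converges weakly for every solvable monotone variational inequality with a uniformly continuous operator. We show that no sequence of steps fixed in advance has this property. For each sequence there is a solvable equation in the plane, with such an operator, on which the iterates fail to converge to a solution from almost every starting point. For a given modulus of continuity, we find a condition on the steps that guarantees weak convergence. It is also necessary if the steps are nonincreasing and the modulus satisfies a power-type regularity condition. In particular, nonincreasing steps $\lambda_n$ suit all monotone Hölder operators of exponent $\nu\in(0,1)$ if and only if $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^{2/(1-\nu)}<\infty$.*

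**Keywords:** *variational inequality, monotone operator, extragradient method, prescribed step sizes, modulus of continuity, counterexample.*

## INTRODUCTION

The extragradient method of Korpelevich [1] and its subgradient version [2, 3] solve monotone variational inequalities with a constant step, provided that the operator is Lipschitz. Denisov, Semenov, and Chabak [4] equipped the subgradient version with the backtracking rule of [5, 6]. They proved weak convergence for monotone operators that are only uniformly continuous on bounded sets. Each trial of that rule costs a projection and an operator evaluation. It is therefore natural to ask whether the theorem of [4] remains true for some sequence of steps fixed in advance.

Prescribed steps do work for closely related methods. The proximal method converges weakly for every maximal monotone operator with a zero if $\sum\lambda_n^2=\infty$ [7]. Explicit steps with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$ give weak convergence of the averages when the operator is bounded [8]; see also the survey [9]. For extragradient-type methods with Hölder operators, convergence rates are established in [10, 11]. Recent adaptive rules for non-Lipschitz problems appear in [12, 13], and prescribed schedules for problems with linear structure in [14]. We know of no result that decides whether adaptivity is needed in [4], or that characterizes the admissible prescribed steps for a non-Lipschitz class.

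We prove that adaptivity is needed. Square-summable steps fail on a rotation, as is well known. Every other sequence fails on a bounded, uniformly continuous monotone operator in the plane, so fast growth of the operator plays no role. Randomizing the steps does not help. For steps tending to zero, neither does a compact feasible set nor, in infinite dimensions, uniqueness of the solution.

We then fix the modulus of continuity $\omega$ and give a sufficient condition for weak convergence. An example in $\mathbb R^3$ shows that the condition is exact for nonincreasing steps whenever $\omega(r)/r^\nu$ is nondecreasing for some $\nu>0$.

Our use of the Baire theorem follows the classical condensation of singularities. The comparison of iterates with a continuous trajectory is also a standard device [9]. The main new ingredient is Lemma 3, which handles arbitrarily irregular steps.

## PROBLEM STATEMENT

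Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We study the problem

$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C,\tag{1}$$

whose solution set is written $VI(A,C)$. Our standing assumptions are:

- $C\subseteq H$ is closed and convex;
- $A:H\to H$ is monotone and uniformly continuous on $H$;
- $VI(A,C)\ne\varnothing$.

**Remark 1.** These assumptions imply those of [4, Theorem 1]. The algorithm of [4] therefore solves every counterexample stated below.

**Auxiliary Information.** We use four known facts.

(F1) The operator $M=A+N_C$, where $N_C$ is the normal cone, is maximal monotone, and $M^{-1}0=VI(A,C)$ [15].

(F2) If $M$ is maximal monotone and $v\in My$, there is a Lipschitz curve $u$ with $u(0)=y$ such that $-\dot u\in Mu$ and $\|\dot u\|\le\|v\|$ almost everywhere. For every $\tau\ge0$, the set $Mu(\tau)$ contains an element of norm at most $\|v\|$ [16, Theorem 3.1].

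(F3) Suppose that $\lim\|x_n-z\|$ exists for every $z$ in a nonempty set $Z$, and that all weak cluster points of $(x_n)$ lie in $Z$. Then $(x_n)$ converges weakly to a point of $Z$ (Opial's lemma, see [15]).

(F4) If $\Lambda(t,s)$ is continuously differentiable, concave in $t$, and convex in $s$, then the operator $(-\partial_t\Lambda,\partial_s\Lambda)$ is monotone [17].

**LEMMA 1.** Let $\lambda_n>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $a_{n+1}=a_n-\lambda_nb_n$ with bounded real $b_n$. Suppose that for each $\eta>0$ there is $c>0$ such that, for all large $n$, $a_n\ge\eta$ implies $b_n\ge c$. Then $\limsup a_n\le0$.

**Proof.** For large $n$, the sequence decreases while it is above $\eta$. It cannot stay there, since $\sum\lambda_n=\infty$. Its increments tend to zero, so $\limsup a_n\le\eta$. ■

## EXTRAGRADIENT ALGORITHM WITH PRESCRIBED STEPS

A *schedule* is a sequence $(\lambda_n)_{n\ge0}$ of positive numbers. A *random schedule* is a random sequence of this kind whose law depends neither on the operator nor on the starting point. We replace the backtracking rule of [4] by a schedule.

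**Algorithm 1**

**Initialization.** Choose a schedule $(\lambda_n)$ and a point $x_0\in H$.

**Iteration Step.** Given $x_n$, put

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda_nAy_n),$$

where $P$ denotes metric projection and $T_n=\{z:(x_n-\lambda_nAx_n-y_n,z-y_n)\le0\}$.

**Remark 2.** For $C=H$, problem (1) is the equation $Ax=0$, and the algorithm becomes

$$y_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=x_n-\lambda_nAy_n.\tag{2}$$

The methods of Korpelevich [1] and Tseng [6] also reduce to (2). Our counterexamples concern (2), so they apply to all three methods.

The next lemma is the usual rotation example (cf. [9]).

**LEMMA 2.** Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. If $\sum\lambda_n^2<\infty$ and $x_0\neq0$, then the sequence (2) with $A=J$ does not converge to $0$, the only zero of $J$.

**Proof.** We have $\|x_{n+1}\|^2=(1-\lambda_n^2+\lambda_n^4)\|x_n\|^2$, and the infinite product of these factors is positive. ■

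For the remaining schedules we will make one coordinate oscillate around a near-discontinuity of the operator. The oscillation will push the other coordinate along the solution set. A schedule could escape this by placing $y_n$ almost exactly on the discontinuity. We show that it can do so for at most one ratio of the two one-sided values.

Call a number $\rho\ge1$ *resonant* for a schedule if there are real sequences $(a_n)$, $(b_n)$, $(b_n')$ such that the distances of $b_n$ and $b'_n$ from the set $\{1,-\rho\}$ tend to zero and

$$a_{n+1}=a_n-\lambda_nb_n',\qquad \sum_n\lambda_n|a_n-\lambda_nb_n|<\infty.\tag{3}$$

**LEMMA 3.** A schedule with $\sum\lambda_n^2=\infty$ has at most one resonant number.

**Proof.** Suppose that $\rho\ne\tilde\rho$ are both resonant, and let $\Pi=\{1,-\rho\}\times\{1,-\tilde\rho\}$. Pairing the sequences (3) for $\rho$ and $\tilde\rho$, we get $w_n,\pi_n,\pi_n'\in\mathbb R^2$ such that $\pi_n$ and $\pi_n'$ approach $\Pi$ and

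$$w_{n+1}=w_n-\lambda_n\pi_n',\qquad\sum_n\lambda_n\|w_n-\lambda_n\pi_n\|<\infty .$$

No difference of two points of $\Pi$ is a positive multiple of a point of $\Pi$. Indeed, the multiplier would belong to both $\{1+\rho,1+1/\rho\}$ and $\{1+\tilde\rho,1+1/\tilde\rho\}$, and these sets are disjoint.

Hence there is a smooth function $\psi\le0$ on the unit circle that equals $-1$ in the directions of the points of $\Pi$ and vanishes in the directions of their nonzero differences. Put $\Psi(w)=\|w\|^2\psi(w/\|w\|)$ and $\Psi(0)=0$. The function $\Psi$ is nonpositive and positively homogeneous of degree two, and its gradient is Lipschitz.

For $\pi,\pi'\in\Pi$ we have $\Psi(\pi-\pi')-\Psi(\pi)=\|\pi\|^2\ge2$. By continuity,

$$\Psi(\pi_n-\pi_n')-\Psi(\pi_n)\ge1\quad\text{for large }n.$$

The function $w\mapsto\Psi(w-\lambda_n\pi_n')-\Psi(w)$ is $K\lambda_n$-Lipschitz, with $K$ independent of $n$. Comparing its values at $w_n$ and at $\lambda_n\pi_n$ gives, for large $n$,

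$$\Psi(w_{n+1})-\Psi(w_n)\ge\lambda_n^2-K\lambda_n\|w_n-\lambda_n\pi_n\|.$$

Summation yields $\Psi(w_n)\to+\infty$, which contradicts $\Psi\le0$. ■

## A FAMILY OF OPERATORS IN THE PLANE

Let $\mathcal F$ be the set of nondecreasing functions $q:\mathbb R\to[-1,1]$ with

$$q(0)=0,\qquad |q(s)|\ge\min\{1,\sqrt{|s|}\}.$$

For a pair $p=(p_0,p_1)\in\mathcal F^2$, put $G_p(s)=\int_0^s(p_1-p_0)$. Both functions have the sign of $s$ and equal $\operatorname{sgn}s$ for $|s|\ge1$, so $|G_p|\le1$. Define

$$A_p(t,s)=\big(g(t)-\chi'(t)G_p(s),\ f_p(t,s)\big),\qquad f_p(t,s)=(1-\chi(t))p_0(s)+\chi(t)p_1(s).\tag{4}$$

We use two choices of $\chi:\mathbb R\to[0,1]$ and $g$. Here and below, $a_+=\max\{a,0\}$.

- **Model I.** Let $\chi(t)=1/(1+e^{-t})$ and $g(t)=\chi'(\min\{t,0\})-\frac14$. Only pairs with $|p_1|\ge|p_0|$ are admitted, so that $G_p\ge0$.
- **Model II.** Let $\chi(-2)=0$, $\chi'(t)=\frac13\min\{1,(2-|t|)_+\}$, and $g(t)=(\frac13-\chi'(t))\operatorname{sgn}t$. All pairs are admitted.

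In each model, $X$ denotes the set of admitted continuous pairs. It is a nonempty complete metric space under the uniform distance. For every admitted pair, $\|A_p\|\le2$ everywhere.

**LEMMA 4.** For $p\in X$, the operator $A_p$ is monotone and uniformly continuous. Its zero set is $[0,\infty)\times\{0\}$ in Model I and $[-1,1]\times\{0\}$ in Model II.

**Proof.** All functions in (4) are bounded and uniformly continuous. The operator has the form (F4) with

$$\Lambda(t,s)=\int_0^sf_p(t,r)\,dr-\int_0^tg.$$

Since $f_p$ is nondecreasing in $s$, it remains to check that the first component is nondecreasing in $t$.

In Model I, this component equals $(1-G_p)\chi'-\frac14$ for $t\le0$ and $-G_p\chi'$ for $t\ge0$. In Model II, it equals $(1-G_p)\chi'-\frac13$ for $t\le0$ and $\frac13-(1+G_p)\chi'$ for $t\ge0$. In both models $\chi'$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. This proves monotonicity.

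Finally, $f_p(t,s)=0$ only for $s=0$, and $A_p(t,0)=(g(t),0)$. ■

We also need discontinuous pairs as an intermediate tool. Let $\sigma=\pm1$ and $\rho\ge1$. An admitted pair is a *step pair of sign $\sigma$ and ratio $\rho$* if both functions are step functions with finitely many jumps and, near zero,

$$p_i(s)=\alpha_i\ \ (s>0),\qquad p_i(s)=-\rho\alpha_i\ \ (s<0),\qquad \sigma(\alpha_1-\alpha_0)>0,$$

where $\alpha_0,\alpha_1>0$. For such a pair,

$$\sigma G_p(s)\ge|\alpha_1-\alpha_0|\,|s|\quad\text{near }s=0.\tag{5}$$

Write the orbit (2) of $A_p$ as $x_n=(t_n,s_n)$, $y_n=(t_n',s_n')$. An orbit of a step pair is *regular* if no $s_n$ or $s_n'$ is a jump point of $p_0$ or $p_1$. In particular, $s_n$ and $s_n'$ are then nonzero.

**LEMMA 5.** Let $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$.

(a) For every admitted pair, $s_n\to0$ and $s_n'\to0$.

(b) Suppose that a step pair of ratio $\rho$ has a regular orbit for which $(t_n)$ converges and $\sum\lambda_n|G_p(s_n')|<\infty$. Then $\rho$ is resonant.

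**Proof.** We have $\|x_n-y_n\|\le2\lambda_n\to0$. The number $f_p(t,s)$ has the sign of $s$, and its absolute value is at least $\min\{1,\sqrt{|s|}\}$. Lemma 1, applied to $s_n$ and to $-s_n$, gives (a).

For (b), let $t_*=\lim t_n$ and $\gamma=(1-\chi(t_*))\alpha_0+\chi(t_*)\alpha_1>0$. Put

$$a_n=s_n/\gamma,\qquad b_n=f_p(x_n)/\gamma,\qquad b_n'=f_p(y_n)/\gamma.$$

By (a) and regularity, $b_n$ and $b_n'$ approach $\{1,-\rho\}$. Since $a_n-\lambda_nb_n=s_n'/\gamma$, condition (3) follows from (2) and (5). ■

Now fix a random schedule with $\sum\lambda_n^2=\infty$ almost surely; a deterministic schedule is a special case. Let $x_0$ be an independent standard Gaussian vector in $\mathbb R^2$, and let $\mathbb P$ be the joint law. The next lemma passes from step pairs to continuous pairs.

**LEMMA 6.** Fix a model, a sign $\sigma$ (with $\sigma=1$ in Model I), and an integer $N$. Let $W\subseteq\mathbb R^2$ be an open set. It may depend on the schedule, provided that the relation $x\in W$ is jointly Borel. Let $E(p)$ be the event that $x_n\in W$ for some $n\ge N$.

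Suppose that, whenever the orbit of a step pair $p$ of sign $\sigma$ is regular and $E(p)$ fails, the ratio of $p$ is resonant. Then the set $\{p\in X:\mathbb P(E(p))=1\}$ is a countable intersection of dense open subsets of $X$.

**Proof.** We show that $U_k=\{p\in X:\mathbb P(E(p))>1-1/k\}$ is open and dense for every $k\ge1$.

For a fixed schedule and starting point, each $x_n$ depends continuously on $p\in X$. The indicator of $E(p)$ is therefore lower semicontinuous in $p$, and $U_k$ is open by Fatou's lemma. To prove density, fix $p\in X$ and $\eta\in(0,1/2)$.

*Step 1: approximation by step pairs.* Let $\rho\in[1,2]$. Choose $\alpha_0,\alpha_1\in(0,\eta)$ with $\sigma(\alpha_1-\alpha_0)>0$. Choose an integer $m$ such that $p_0$ and $p_1$ vary by less than $\min\{\alpha_0,\alpha_1\}$ on intervals of length $1/m$. Put $q_i(0)=0$ and

$$q_i(s)=\max\{\alpha_i,\,p_i(\lceil ms\rceil/m)\}\ \ (s>0),\qquad q_i(s)=\min\{-\rho\alpha_i,\,p_i(\lfloor ms\rfloor/m)\}\ \ (s<0).$$

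For every $\theta\in(1-\eta,1)$, the pair $(q_0,\ q_0+\theta(q_1-q_0))$ is a step pair of sign $\sigma$ and ratio $\rho$. It lies within $3\eta$ of $p$.

*Step 2: regularity.* We claim that, for almost every such $\theta$, the orbit is almost surely regular. Let $B$ be the finite set of jump points of $q_0$ and $q_1$. The set $\{(t,s):s\notin B\}$ is a finite union of products of intervals with the following property. On each of them, the operator is the restriction of a map that is real analytic in $(t,s,\theta)\in\mathbb R^3$ and whose second component is constant when $\theta=0$.

Fix the schedule, and consider the first point of the sequence $x_0,y_0,x_1,y_1,\dots$ whose second coordinate lies in $B$, if there is one. This coordinate is the value of one of countably many real analytic functions of $(x_0,\theta)\in\mathbb R^3$, indexed by the pieces visited earlier. At $\theta=0$, each of these functions equals $s_0$ plus a constant. Thus none of them is constant, and their level sets have Lebesgue measure zero. Fubini's theorem proves the claim.

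*Step 3: choice of the ratio.* Carry out Steps 1 and 2 for $k+1$ distinct ratios in $[1,2]$. We obtain $k+1$ step pairs whose orbits are almost surely regular. By the hypothesis and Lemma 3, almost surely $E$ fails for at most one of them. Hence one of them, which we call $\bar q$, satisfies

$$\mathbb P(E(\bar q))\ge1-\frac1{k+1}.$$

*Step 4: smoothing.* For $j\ge1$, put $q_i^j(0)=0$ and

$$q_i^j(s)=\min\Big\{j\sqrt s,\ j\int_s^{s+1/j}\bar q_i\Big\}\ \ (s>0),\qquad q_i^j(s)=\max\Big\{-j\sqrt{-s},\ j\int_{s-1/j}^s\bar q_i\Big\}\ \ (s<0).$$

Then $q^j\in X$, and $q^j$ lies within $4\eta$ of $p$ for large $j$. Outside any given neighborhood of the jump points, $q^j=\bar q$ for large $j$. Moreover, $G_{q^j}\to G_{\bar q}$ uniformly.

If the orbit of $\bar q$ is regular, induction therefore shows that each iterate for $q^j$ tends to the corresponding iterate for $\bar q$. By Fatou's lemma, $\liminf_j\mathbb P(E(q^j))\ge\mathbb P(E(\bar q))>1-1/k$. Thus $q^j\in U_k$ for large $j$. ■

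## DIVERGENCE OF ALGORITHM 1

We can now prove the main result.

**THEOREM 1.** Let $(\lambda_n)$ be a deterministic or random schedule with $\sum\lambda_n^2=\infty$ almost surely. There is a bounded, uniformly continuous monotone operator $A:\mathbb R^2\to\mathbb R^2$ with zero set $[0,\infty)\times\{0\}$ such that, for Lebesgue almost every $x_0$, the following holds almost surely:

- the sequence $(x_n)$ in (2) does not converge to a zero of $A$;
- if $\lambda_n\to0$, then $\|x_n\|\to\infty$.

**Proof.** We use Model I. There $g\le0$ and $G_p\ge0$, so

$$t_{n+1}-t_n\ge\lambda_n\chi'(t_n')G_p(s_n')\ge0.\tag{6}$$

Let $\mu=\frac12\min\{1,\limsup\lambda_n\}$. Put $r=\mu^2/4$ if $\mu>0$, and $r=1$ if $\mu=0$. For each $N\geq1$, we verify the hypothesis of Lemma 6 for

$$W=\{(t,s):t>N\ \text{ or }\ |s|>r\}.$$

Take a regular orbit of a step pair with $t_n\le N$ and $|s_n|\le r$ for all $n\ge N$. At every point of the orbit, $|f_p|\ge\alpha_0$. Hence $\lambda_n\alpha_0\le|s_{n+1}-s_n|\le2r$ for $n\ge N$, so the steps are bounded. By (6), $(t_n)$ converges. Then $(t_n')$ is bounded and $\chi'(t_n')$ is bounded away from zero. Summing (6), we get

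$$\sum_n\lambda_nG_p(s_n')<\infty.\tag{7}$$

Suppose that $\mu>0$. Then $\lambda_n\ge\mu$ for infinitely many $n\ge N$. For these $n$,

$$\lambda_n|f_p(x_n)|\ge\mu\sqrt{|s_n|}\ge2|s_n|,\qquad\text{so}\qquad |s_n'|\ge\tfrac12\lambda_n|f_p(x_n)|\ge\tfrac12\mu\alpha_0.$$

On each half-line, $G_p(s)$ is nondecreasing in $|s|$, and it is positive for $s\ne0$ by (5). This contradicts (7). Therefore $\lambda_n\to0$, and Lemma 5(b) shows that the ratio is resonant.

By Lemma 6 and the Baire theorem, there is a single $p\in X$ for which the events $E(p)$ corresponding to all $N$ have probability one. For $A=A_p$, almost surely either $t_n\to\infty$ or $|s_n|>r$ infinitely often. In neither case does $(x_n)$ converge to a zero. If $\lambda_n\to0$, then Lemma 5(a) excludes the second alternative.

Gaussian and Lebesgue measure have the same null sets, so Fubini's theorem and Lemma 4 finish the proof. ■

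**COROLLARY 1.** For every schedule there is a uniformly continuous monotone operator on $\mathbb R^2$ that has a zero, but for which (2) fails to converge to a zero from almost every starting point. For every random schedule there is such an operator on $\mathbb R^4$, with failure occurring almost surely.

**Proof.** The first assertion combines Lemma 2 and Theorem 1. For the second, take $J\oplus A$. Here $A$ is given by Theorem 1 for the schedule conditioned on $\sum\lambda_n^2=\infty$, and $A=0$ if that event has probability zero. The two blocks evolve separately under (2). ■

**Remark 3.** Clipped steps $\lambda_n=\beta_n/\max\{1,\|Ax_n\|\}$ with prescribed $\beta_n$ fail as well. If $\sum\beta_n^2<\infty$, use Lemma 2. Otherwise, apply Theorem 1 to $(\beta_n/2)$ and halve the operator. Its values then have norm at most one, so $\lambda_n=\beta_n$.

Divergence does not require unbounded iterates.

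**THEOREM 2.** Let $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. There is a bounded, uniformly continuous monotone operator on $\mathbb R^2$ with zero set $Z=[-1,1]\times\{0\}$ such that, for almost every $x_0$, the sequences (2) are bounded and the set of cluster points of $(x_n)$ is all of $Z$.

**Proof.** We use Model II. For any pair, Lemma 5(a) gives $s_n\to0$ and $G_p(s_n')\to0$. Lemma 1, applied to $t_n-1$ and to $-t_n-1$, then shows that $\operatorname{dist}(x_n,Z)\to0$. In particular, the orbit is bounded and $\chi'(t_n')\to\frac13$.

For $\sigma=\pm1$ and $N\ge1$, let $W=\{(t,s):\sigma t>1-1/N\}$. Take a regular orbit of a step pair of sign $\sigma$ with $x_n\notin W$ for all $n\ge N$. For large $n$ we have $\sigma t_n'<1$, and hence $\sigma g(t_n')\le0$. By (5), for large $n$,

$$\sigma(t_{n+1}-t_n)\ge\tfrac14\lambda_n|G_p(s_n')|.$$

Thus $(t_n)$ converges and $\sum\lambda_n|G_p(s_n')|<\infty$. By Lemma 5(b), the ratio is resonant.

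Apply Lemma 6 for all $\sigma$ and $N$, and then the Baire theorem. We obtain $p\in X$ such that $\limsup t_n=1$ and $\liminf t_n=-1$ for almost every $x_0$. Since $t_{n+1}-t_n\to0$, every point of $Z$ is a cluster point. ■

**Remark 4.** Let $C$ be a closed disk containing all points $x_n$ and $y_n$ of such an orbit. Algorithm 1 on $C$ generates the same orbit. Thus it also diverges on a problem with a compact feasible set.

In these planar examples, when $\lambda_n\to0$, the iterates approach the solution set and drift along it. In infinite dimensions, divergence occurs even if the solution is unique.

**THEOREM 3.** Let $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. There are a strictly monotone, uniformly continuous operator on $\ell^2$ whose only zero is $0$, and a starting point for which the sequence $(x_n)$ in (2) is unbounded.

**Proof.** For $k\ge1$, let $A_k$ be the operator of Theorem 1 for the schedule $(2^{-k}\lambda_n)$. Then $A_k0=0$ and $\|A_kx\|\le2$ for all $x$.

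Choose $\xi_k\in\mathbb R^2$ with $\|\xi_k\|\le2^{-k}$ whose orbit, for the operator $2^{-k}A_k$ and the steps $\lambda_n$, tends to infinity. Some iterate has norm greater than $k$. By continuity, this remains true for $B_k=2^{-k}A_k+\eta_kI$ with sufficiently small $\eta_k\in(0,1)$.

The operator $\bigoplus_kB_k$ on $\ell^2=\bigoplus_k\mathbb R^2$ is strictly monotone and vanishes at $0$. It is uniformly continuous, being the sum of a bounded linear operator and a uniformly convergent series of uniformly continuous operators. The blocks evolve separately, so the orbit of $(\xi_1,\xi_2,\dots)$ is unbounded. ■

## CONVERGENCE CRITERION FOR A GIVEN MODULUS OF CONTINUITY

Let $\omega:[0,1]\to[0,1]$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Denote by $\mathcal M_\omega$ the class of monotone operators that satisfy, for some $L>0$,

$$\|Ax-Ay\|\le L\,\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1.\tag{8}$$

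Every uniformly continuous monotone operator lies in some class $\mathcal M_\omega$. Each class contains all Lipschitz monotone operators. Put

$$d(\lambda)=\max\{r\in[0,1]:r\le\lambda\omega(r)\}.$$

The function $d$ is nondecreasing. Since $\omega(r)/r$ is nonincreasing, a number $r\in[0,1]$ satisfies $r\le\lambda\omega(r)$ exactly when $r\le d(\lambda)$. Our condition on the schedule is

$$\sum_n\lambda_n^2=\infty,\qquad \sum_nd(L\lambda_n)^2<\infty\quad\text{for every }L>0.\tag{9}$$

**THEOREM 4.** Let $A\in\mathcal M_\omega$ and $VI(A,C)\ne\varnothing$, and let the schedule satisfy (9). Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same point of $VI(A,C)$.

**Proof.** Since $d(\lambda)=1$ for $\lambda\ge1$, condition (9) forces $\lambda_n\to0$. Take $L$ from (8) and put

$$r_n=\|x_n-y_n\|,\qquad e_n=\lambda_n\|Ax_n-Ay_n\|,\qquad D_n=d(2L\lambda_n).$$

When $4L\lambda_n\le1$, we have

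$$e_n\le\tfrac12\max\{r_n,D_n\}.\tag{10}$$

Indeed, if $r_n>1$, subdividing the segment $[x_n,y_n]$ gives $e_n\le2L\lambda_nr_n$. If $D_n<r_n\le1$, then $2L\lambda_n\omega(r_n)<r_n$. If $r_n\le D_n$, then $e_n\le L\lambda_n\omega(D_n)=D_n/2$, because $D_n<1$.

Let $M=A+N_C$ and $v_n=(x_n-x_{n+1})/\lambda_n$. Projection onto $T_n$ subtracts a nonnegative multiple of the vector $x_n-\lambda_nAx_n-y_n\in N_Cy_n$. Hence $v_n\in My_n$. Also $y_n=P_{T_n}(x_n-\lambda_nAx_n)$, so $\|x_{n+1}-y_n\|\le e_n$. For $z\in VI(A,C)$ and large $n$, monotonicity and (10) give

$$\begin{aligned}\|x_{n+1}-z\|^2&=\|x_n-z\|^2-r_n^2+\|x_{n+1}-y_n\|^2-2\lambda_n(v_n,y_n-z)\\&\le\|x_n-z\|^2-\tfrac34r_n^2+\tfrac14D_n^2.\end{aligned}$$

Estimates of this kind are familiar in the Hölder case [10]. It follows that $\lim\|x_n-z\|$ exists and that the numbers $h_n=\max\{r_n,e_n\}$ satisfy

$$\sum_nh_n^2<\infty,\qquad\lambda_n\|v_n\|\le2h_n.\tag{11}$$

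It remains to identify the weak cluster points. Fix $\varepsilon>0$, and call an index $m$ *good* if $\|v_m\|\le\varepsilon$. By (9) and (11), there are infinitely many good indices. For large $n$, let $m=m(n)$ be the last good index smaller than $n$. Then $m(n)\to\infty$.

Put $\tau_i=\sum_{j<i}\lambda_j$, and let $x(\tau)$ be the piecewise linear curve with $x(\tau_i)=x_i$. Let $u$ be the curve (F2) that starts from $y_m$ at time $\tau_{m+1}$. For $m<i<n$ and $\tau\in(\tau_i,\tau_{i+1})$, we have $\|v_i\|>\varepsilon$ and $\|x(\tau)-y_i\|\le h_i$. By monotonicity of $M$, for almost every such $\tau$,

$$\frac12\frac{d}{d\tau}\|x-u\|^2=-(v_i+\dot u,x-y_i)-(v_i+\dot u,y_i-u)\le(\|v_i\|+\varepsilon)h_i\le2\|v_i\|h_i.$$

Integrating and using (11), we find that the points $u_n=u(\tau_n)$ satisfy

$$\|x_n-u_n\|^2\le h_m^2+8\sum_{m<i<n}h_i^2\to0.$$

By (F2), $Mu_n$ contains an element of norm at most $\varepsilon$. Thus $(\xi,q-u_n)\ge-\varepsilon\|q-u_n\|$ whenever $\xi\in Mq$. Every weak cluster point $\bar x$ of $(x_n)$ therefore satisfies

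$$(\xi,q-\bar x)\ge-\varepsilon\sup_n\|q-x_n\|.$$

Since $\varepsilon$ is arbitrary, (F1) gives $\bar x\in VI(A,C)$. The conclusion follows from (F3) and $r_n\to0$. ■

**Remark 5.** For every $\omega$ there is a nonincreasing schedule satisfying (9). Indeed, $d(\lambda)\le\lambda\omega(\lambda)=o(\lambda)$ as $\lambda\to0$. Choose $\mu_k\downarrow0$ with $d(k\mu_k)^2\le2^{-k}\mu_k^2$, and repeat the step $\mu_k$ exactly $\lceil\mu_k^{-2}\rceil$ times. Hence the operator in Corollary 1 must depend on the schedule.

The following example shows that the second condition in (9) cannot be weakened, under two additional assumptions.

**THEOREM 5.** Suppose that $\omega(r)/r^\nu$ is nondecreasing for some $\nu\in(0,1]$. Let $(\lambda_n)$ be nonincreasing, with $\sum d(L\lambda_n)^2=\infty$ for some $L>0$. Then there is an operator $A\in\mathcal M_\omega$ on $\mathbb R^3$ whose zero set is a ray and for which the sequence (2) satisfies $\|x_n\|\to\infty$ from every starting point outside one line.

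**Proof.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Put

$$\varphi(r)=\omega(r),\quad G(r)=r\omega(r)\quad(0\le r\le1),\qquad\quad \varphi(r)=r,\quad G(r)=1\quad(r\ge1).$$

The functions $\varphi$ and $G$ are nondecreasing, and $h(r)=\varphi(r)/r$ is nonincreasing. Moreover, $\theta(r)=r\varphi'(r)/\varphi(r)\in[\nu,1]$ almost everywhere. With $\beta=\nu/4$ and $K=\max\{2/\nu,2L\}$, define

$$A(t,s)=\Big(\min\{t,0\}-e^{-t_+}G(|s|),\ \ Ke^{i\beta}h(|s|)\,s\Big),$$

where the second component is zero at $s=0$. The zero set is $[0,\infty)\times\{0\}$.

*Continuity.* The first component is Lipschitz. Let $|s|\ge|\tilde s|$ and $0<\delta=|s-\tilde s|\le1$. Since $\varphi$ is subadditive,

$$\big|h(|s|)s-h(|\tilde s|)\tilde s\big|\le\varphi(\delta)+2\varphi(|s|)\min\{1,\delta/|s|\}\le3\omega(\delta).$$

So $A$ satisfies (8) with some constant.

*Monotonicity.* We evaluate the quadratic form of the Jacobian on a vector $(a,b)\in\mathbb R\times\mathbb C$, at a point with $r=|s|>0$. In the polar frame, the Jacobian of $s\mapsto h(|s|)s$ is $h(r)\operatorname{diag}(\theta(r),1)$. The second component of $A$ therefore contributes at least

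$$Kh(r)\big(\nu\cos\beta-\tfrac12\sin\beta\big)|b|^2\ge h(r)|b|^2.$$

For $r>1$, the contribution of the first component is nonnegative. For $r<1$, its derivative in $t$ is at least $e^{-2t_+}r^2h(r)$, and its gradient in $s$ has norm at most $2e^{-t_+}rh(r)$. The whole form is then at least

$$h(r)\big(e^{-t_+}r|a|-|b|\big)^2\ge0.$$

The operator is continuous, and it is locally Lipschitz off the line $s=0$. Integration along almost every segment, followed by passage to the limit, proves monotonicity.

*Lower bound for the second coordinate.* Write $x_n=(t_n,s_n)$ and $y_n=(t_n',s_n')$, and suppose that $s_n\ne0$. With $m=K\lambda_nh(|s_n|)$, we have

$$s_n'=(1-me^{i\beta})s_n,\qquad |s_n'|\ge|s_n|\sin\beta.\tag{12}$$

Put $m'=K\lambda_nh(|s_n'|)$ and $q=mm'$. Then $s_{n+1}=s_n-m'e^{i\beta}s_n'$, so

$$\frac{|s_{n+1}|}{|s_n|}=\big|(1+q)\cos\beta-m'+i(q-1)\sin\beta\big|.\tag{13}$$

We claim that

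$$|s_{n+1}|\ge\tfrac13|s_n|\sin\beta.\tag{14}$$

If $q\ge4/3$, the imaginary part in (13) gives (14). Let $q<4/3$.

First, $m'\le m+q$. This is clear if $m'\le m$. If $m'>m$, then $|s_n'|<|s_n|$, and monotonicity of $\varphi$ gives $m'|s_n'|\le m|s_n|$. Together with $|s_n'|\ge(1-m)|s_n|$, this proves the inequality.

Next, $m'\le q+2/3$. For $m\le2/3$ this follows from the previous inequality, and for $m>2/3$ it follows from $m'<3q/2$. The real part in (13) is therefore at least $\frac13-\frac73(1-\cos\beta)>\frac14$. This proves (14).

Now let $D_n=d(L\lambda_n)$, which is a nonincreasing sequence. If $0<|s_n|\le D_n$, then $m\ge K/L\ge2$. Hence $|s_n'|\ge|s_n|$ and $m'|s_n'|\ge m|s_n|\ge2|s_n|$, so $|s_{n+1}|\ge|s_n|$. Combining this with (14), we obtain by induction, for any $s_0\ne0$,

$$|s_n|\ge\min\{|s_0|,\tfrac13\sin\beta\}\,D_n.$$

By (12), $|s_n'|\ge cD_n$ for all $n$, with some $c\in(0,1)$.

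*Drift of the first coordinate.* Concavity of $\omega$ and the definition of $D_n$ give

$$t_{n+1}-t_n\ge\lambda_ne^{-(t_n')_+}G(|s_n'|)\ge e^{-(t_n')_+}c^2\lambda_nD_n\omega(D_n)\ge e^{-(t_n')_+}\frac{c^2D_n^2}{L}.$$

If the nondecreasing sequence $(t_n)$ were bounded, then $(t_n')$ would be bounded too, since $\lambda_n\le\lambda_0$. Summation would give $\sum D_n^2<\infty$, contrary to the assumption. Thus $t_n\to\infty$. ■

Lemma 2 and Theorems 4 and 5 together give the following criterion.

**COROLLARY 2.** Let $\omega(r)/r^\nu$ be nondecreasing for some $\nu\in(0,1]$, and let the schedule be nonincreasing. Then (9) holds if and only if Algorithm 1 converges weakly to a solution for every solvable problem (1) with $A\in\mathcal M_\omega$, in every Hilbert space and from every starting point.

**Remark 6.** For $\omega(r)=r^\nu$ with $0<\nu<1$, we have $d(\lambda)=\min\{1,\lambda^{1/(1-\nu)}\}$. Condition (9) then reads

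$$\sum_n\lambda_n^2=\infty,\qquad\sum_n\lambda_n^{2/(1-\nu)}<\infty.$$

In particular, the steps $\lambda_n=(n+1)^{-a}$, $a\geq0$, suit the whole Hölder class exactly when $(1-\nu)/2<a\le1/2$.

For the log-Lipschitz modulus $\omega(r)=r(1+\frac12\ln\frac1r)$, we have $d(\lambda)=e^{2-2/\lambda}$ when $\lambda\le1$. For nonincreasing steps, (9) is then equivalent to $\sum\lambda_n^2=\infty$ and $\lambda_n\ln n\to0$.

## CONCLUSIONS

The dynamic step size adjustment in the convergence theorem of [4] cannot be replaced by any deterministic schedule, already in $\mathbb R^2$, or by any random schedule, already in $\mathbb R^4$. Once a modulus of continuity is known, prescribed steps satisfying (9) suffice. This condition is exact for nonincreasing steps and for moduli with $\omega(r)/r^\nu$ nondecreasing. We have not determined the exact condition without these two restrictions. The lower bounds concern the iterates of Algorithm 1, which uses the same step in both stages. They do not cover averaging, iterative regularization, or schemes with two different step sequences.
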